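# A Strong Invariance Principle and Integral Tests for the Largest Entries of Sample Correlation Matrices under a Strong Mixing Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an $n$ by $p_n$ data matrix whose columns are initial segments of independent copies of a stationary sequence. We assume that the sequence is exponentially α-mixing, that $p_n\asymp n^\tau$, and that a moment of order greater than $4\tau+2$ is finite. We prove that the normalized sample correlations above the level $\nu\sqrt{\log p_n}$ can be approximated by *independent* normalized Brownian motions, almost surely and with polynomially small error, if $\nu^2>2(1-1/\tau)$. No such approximation exists if $\nu^2<2(1-1/\tau)$. For nondecreasing $p_n$, we deduce integral tests for the upper and lower classes of the largest correlation $L_n$, under monotonicity conditions on the boundary. The tests give the exact almost sure fluctuations of $L_n$ around its logarithmic law.

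**Keywords:** strong invariance principle; integral test; mixing sequence; sample correlation matrices

**MSC:** 60F15; 60F17; 60G70

## 1. Introduction

A standard test of independence for many variables rejects when some sample correlation is large. Let $\{X_{k,i};k,i\ge1\}$ be an array of observations, where $k$ is time and $i$ labels the variable. Let $\rho_{ij}(n)$ be the Pearson correlation of the first $n$ entries of columns $i$ and $j$, taken to be zero if it is undefined. The test statistic is
$$L_n=\max_{1\le i<j\le p_n}|\rho_{ij}(n)|.$$
Its study began with the following result.

**Theorem 1** (Jiang [1]). *Suppose that the entries are i.i.d. with a finite moment of order greater than 30, and that $n/p_n$ has a limit in $(0,\infty)$. Then $\sqrt{n/\log n}\,L_n\to2$ a.s., and*
$$P(nL_n^2-4\log p_n+\log\log p_n\le y)\to\exp\big(-e^{-y/2}/\sqrt{8\pi}\big).$$

Refs. [2–4] weakened the moment condition, and Refs. [5,6] allowed much larger dimensions. Ref. [7] obtained the limiting point process of the large entries. Refs. [8,9] treated equicorrelated columns. For observations that are α-mixing in time, Ref. [10] found the limit distribution, and Ref. [11] proved the strong law from which the present paper starts.

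**Theorem 2** (Zhao and Zhang [11]). *Suppose that the columns are i.i.d., that the rows are strictly stationary with $\alpha(n)=O(e^{-n})$, and that $p_n\asymp n^\tau$. Suppose that the entries are standardized and have a finite moment of order greater than $12+16\tau$. Then $\sqrt{n/\log p_n}\,L_n\to2\sigma$ a.s., where $\sigma^2=\lim_n n^{-1}E(\sum_{k\le n}X_{k,1}X_{k,2})^2$.*

These results describe either the distribution at one sample size or the first order of the sample path. They do not determine which critical values will eventually be crossed as data accumulate. For partial sums, such questions are answered by strong invariance principles and by the Kolmogorov–Erdős test [12]. For maxima of i.i.d. variables, they are answered by the tests of [13,14].

We establish both an invariance principle and integral tests for $L_n$. The obstacle is that the sample correlation matrix has rank at most $n$, so for $\tau>1$ it is far from a matrix with independent entries. We show that its *large* entries nevertheless follow independent Brownian motions, and we find the level at which this stops being true. To our knowledge, the integral tests are new even for i.i.d. Gaussian data.

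The closest coupling results concern random geometric graphs. Liu, Mohanty, Schramm and Yang [15] and Bangachev and Bresler [16] placed the graph of large inner products of uniform points on a sphere between two Erdős–Rényi graphs. Ref. [16] does so whenever the dimension exceeds the mean degree by logarithmic factors. That condition corresponds to our critical level, for i.i.d. Gaussian data at a single sample size. Those arguments use the geometry of the sphere. Our data are non-Gaussian, serially dependent and may have polynomial tails, and one coupling must serve all sample sizes.

As in [15,16], we expose one column and one inner product at a time. Our main lemma shows that $n^{1-\varepsilon}$ bits of arbitrary information about a column barely affect the law of its inner product with a new column. We therefore retain only the information carried by the large entries. The use of conditional quantile transforms follows the strong approximation literature, for example [17]. The moment computation with independent copies of a column is in the spirit of work on random projections [18] and two-source extractors [19].

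The strong mixing coefficients of a sequence $\{Z_k\}$ are
$$\alpha(n)=\sup_k\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_l;l\le k),\ B\in\sigma(Z_l;l\ge k+n)\}.$$

Section 2 states the results, and Section 3 collects the tools. Section 4 contains the proofs. Section 5 treats sequential testing, correlation networks and the sharpness of the moment exponent.

## 2. Main Results

**Assumption 1.** *The columns $X^{(i)}=(X_{k,i})_{k\ge1}$, $i\ge1$, are i.i.d., and $c_1\le p_n/n^\tau\le c_2$ for some positive constants $\tau,c_1,c_2$.*

**Assumption 2.** *The column $X^{(1)}$ is strictly stationary, with $\alpha(n)\le C_0e^{-c_0n}$ for some $C_0,c_0>0$. Moreover, $EX_{1,1}=0$, $EX_{1,1}^2=1$, and $E|X_{1,1}|^q<\infty$ for some $q>4\tau+2$.*

Put $r(h)=EX_{1,1}X_{1+|h|,1}$ and $\sigma^2=\sum_{h\in\mathbb Z}r(h)^2\in[1,\infty)$. This is the constant of Theorem 2. Write
$$Z_{ij}(n)=\sqrt n\,\rho_{ij}(n)/\sigma,\qquad Z_n^*=\sqrt n\,L_n/\sigma .$$
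For a Brownian motion $B$, write $\bar B(n)=B(n)/\sqrt n$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=1-\Phi$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $\nu\ge0$ and $\nu^2>2(1-1/\tau)$. There are $\delta>0$ and, on an extension of the probability space, independent standard Brownian motions $\{B_{ij};i<j\}$ such that almost surely, for all large $n$,*
$$|Z_{ij}(n)-\bar B_{ij}(n)|\le n^{-\delta}$$
*for every $i<j\le p_n$ with $\max\{|Z_{ij}(n)|,|\bar B_{ij}(n)|\}\ge\nu\sqrt{\log p_n}$.*

*(ii) Let $\nu>0$ and $\nu^2<2(1-1/\tau)$. Let $\{B_{ij}\}$ be independent standard Brownian motions, coupled with the data in any way. Almost surely, for all large $n$, some $i<j\le p_n$ satisfies*
$$|\bar B_{ij}(n)|\ge\nu\sqrt{\log p_n}\quad\text{and}\quad|Z_{ij}(n)-\bar B_{ij}(n)|\ge\tfrac\nu2\sqrt{\log p_n}.$$

**Remark 1.** For $\tau<1$ we may take $\nu=0$, so the whole matrix is approximated. For every $\tau$, some $\nu<\sqrt2$ is allowed, whereas the largest entry lies at $\nu=2$. We do not decide the case $\nu^2=2(1-1/\tau)$.

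**Corollary 1.** *Under Assumptions 1 and 2, there are $\delta>0$ and, on an extension of the probability space, independent standard Brownian motions such that*
$$Z_n^*=M_n+O(n^{-\delta})\quad a.s.,\qquad M_n:=\max_{i<j\le p_n}|\bar B_{ij}(n)|.$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $p_n$ is nondecreasing. Let $u_n>0$.*

*(i) If $u_n$ is nondecreasing, then $P(Z_n^*>u_n\ i.o.)$ is $0$ or $1$ according as*
$$\sum_n\frac{p_n^2}{n}\,u_ne^{-u_n^2/2}\tag{1}$$
*converges or diverges.*

*(ii) If $\lambda_n:=p_n(p_n-1)\Psi(u_n)$ is nondecreasing, then $P(Z_n^*\le u_n\ i.o.)$ is $0$ or $1$ according as*
$$\sum_n\frac{\log n}{n}\,\lambda_n^2e^{-\lambda_n}\tag{2}$$
*converges or diverges.*

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that $p_n$ is nondecreasing. Let $W_n=nL_n^2/\sigma^2-4\log p_n+\log\log p_n$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac{W_n}{\log\log n}=4,\qquad\liminf_{n\to\infty}\,(W_n+2\log\log\log n)=-\log(32\pi).$$

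**Remark 2.** Compared with Theorem 2, the moment exponent falls from $12+16\tau$ to $4\tau+2$. Example 3 shows that no smaller exponent suffices.

## 3. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 1 and 2, $\{Z_k\}$ is any real sequence, not necessarily stationary, whose mixing coefficients are at most $2C_0e^{-c_0n}$. This class is closed under subsequences and coordinatewise maps. It contains the entrywise product of two distinct columns.

**Lemma 1.** *(i) For $\mu>2$, $|\mathrm{Cov}(Z_k,Z_l)|\le Ce^{-c|k-l|}\|Z_k\|_\mu\|Z_l\|_\mu$.*

*(ii) Let $F_0,\dots,F_J$ be bounded complex functions of successive stretches of the sequence, separated by gaps of length at least $g$. Then*
$$\Big|E\prod_aF_a-\prod_aEF_a\Big|\le CJe^{-cg}\prod_a\|F_a\|_\infty.$$

*(iii) Suppose that $EZ_k=0$ and $|Z_k|\le M$, and let $v^2=\sup_k\sum_l|\mathrm{Cov}(Z_k,Z_l)|$. For $m\ge2$,*
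$$P\Big(\Big|\sum_{k\le m}Z_k\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{mv^2+M^2+xM\log^2m}\Big).$$

**Proof of Lemma 1.** Parts (i) and (ii) are the Davydov and Volkonskii–Rozanov inequalities; see [20]. Part (iii) is Theorem 2 of [21]. □

**Lemma 2.** *Let $1<s<\mu$ and $\eta>0$. If $EZ_k=0$ and $E|Z_k|^\mu\le K$, then*
$$P\Big(\max_{l\le m}\Big|\sum_{k\le l}Z_k\Big|>x\Big)\le Cmx^{-s}\qquad\text{whenever }x^{s\wedge2}\ge m^{1+\eta}.$$

**Proof of Lemma 2.** We may assume that $x$ is large. Truncate at $M=x^{s/\mu}$. This changes some term with probability at most $Kmx^{-s}$. Recentering changes each partial sum by at most $KmM^{1-\mu}\le KM\le x/2$.

Apply Lemma 1(i) to the truncated variables, with exponent $\mu$ if $\mu>2$ and with an exponent close to 2 otherwise. It gives $v^2\le Cx^{2-s\wedge2}$. Hence the exponent in Lemma 1(iii) is at most $-x^c$. A union bound over $l\le m$ finishes the proof. □

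The next lemma is a form of the classical tilting argument; compare [22].

**Lemma 3.** *Let $\Delta$ have distribution function $F$. Suppose that $\chi(\theta)=Ee^{\theta\Delta-\theta^2/2}$ is entire and that $|\chi|\le2$ on the complex disc $|\theta|\le R$, where $R$ is large. Then*
$$|F^{-1}(\Phi(x))-x|\le C/R\qquad\text{for }|x|\le\sqrt R/2.$$

**Proof of Lemma 3.** Cauchy's estimate gives $|\chi'|\le4/R$ on $|\theta|\le R/2$. Let $0\le a\le\sqrt R$, so that $\chi(a)=1+O(a/R)$. Let $E_a$ denote expectation under the law tilted by $e^{a\Delta}$. Under this law, $\Delta-a$ has characteristic function
$$e^{-t^2/2}\chi(a+it)/\chi(a)=e^{-t^2/2}(1+O(|t|/R)),\qquad|t|\le R/4.$$
By Esseen's inequality, its distribution function is within $C/R$ of $\Phi$. Therefore
$$P(\Delta>a)=\chi(a)e^{-a^2/2}E_a\big[e^{-a(\Delta-a)}I\{\Delta>a\}\big]=\Psi(a)+O(\varphi(a)/R).$$
The same argument applies to $P(\Delta\le-a)$. Thus $\Phi(a-C/R)\le F(a)\le\Phi(a+C/R)$ for $|a|\le\sqrt R$, which gives the claim. □

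**Lemma 4.** *Let $\Xi(t)=e^{-t/2}B(e^t)$, where $B$ is a standard Brownian motion.*

*(i) Fix $T>0$. If $N,u\to\infty$ and $u=O(\sqrt{\log N})$, then $P(\max_{N\le n\le e^TN}|\bar B(n)|>u)\sim Tu\varphi(u)$.*

*(ii) If $u\ge2$ and $u^2h\le1$, then $P(\min_{[0,h]}|\Xi|>u)\ge2\Psi(u)(1-Cu\sqrt h)$.*

*(iii) Let $\psi(u,s)=P(|\Xi(0)|>u,|\Xi(s)|>u)$ with $u\ge2$. Then $\psi(u,s)\le4\Psi\big(u\sqrt{2/(1+e^{-s/2})}\big)$. If $s\le1$, then also $\psi(u,s)\le2\Psi(u)e^{-cu\sqrt s}$.*

**Proof of Lemma 4.** In continuous time, (i) is Pickands' theorem [23] for the covariance $e^{-|t|/2}$. Restricting to integer times changes the maximum by at most $N^{-1/4}$, outside an event of probability smaller than any power of $N$.

Write $\Xi(t)=e^{-t/2}(\Xi(0)+B'(e^t-1))$, where $B'$ is a Brownian motion independent of $\Xi(0)$. If $\Xi(0)>u\ge\min_{[0,h]}\Xi$, then
$$u<\Xi(0)\le ue^{h/2}+\max_{[0,e^h-1]}|B'|.$$
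This has probability at most $C\varphi(u)\sqrt h$, which proves (ii).

The first bound in (iii) follows by considering $\Xi(0)\pm\Xi(s)$. It implies the second when $u^2s$ exceeds a large constant. Otherwise, the event
$$\{u<\Xi(0)\le u+\sqrt s,\ -2\sqrt s\le B'(e^s-1)\le-\sqrt s\}$$
has probability at least $cu\sqrt s\,\Psi(u)$ and forces $|\Xi(s)|\le u$. □

## 4. Proofs

The following lemma is the main step. We write $Y_{\le t}=(Y_1,\dots,Y_t)$.

**Lemma 5.** *Let $0<\varepsilon<1$ and $0<\kappa<q/2-1$. There are $\delta_0\in(0,1/2)$ and $C$ with the following property.*

*Let $X,Y,V,U,U'$ be independent random elements, where $X,Y$ are copies of $X^{(1)}$ and $U'$ is uniform on $[0,1]$. Let $t\ge0$ and $\ell\ge1$. Let $\omega$ be a function of $(X,Y_{\le t},V,U)$ with at most $\exp(\ell^{1-\varepsilon})$ possible values. Then there is a standard normal variable $G$, which is a function of $(X,Y_{\le t+\ell},V,\omega,U')$ and is independent of $(Y,V,\omega)$, such that*
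$$P\Big(\Big|\sum_{k=t+1}^{t+\ell}X_kY_k-\sigma\sqrt\ell\,G\Big|>\ell^{1/2-\delta_0}\Big)\le C\ell^{-\kappa}.\tag{3}$$

If $(V,V')$ is independent of $(X,Y,U,U')$, then this $G$ is also independent of $(Y,V,V',\omega)$. Indeed, given $V$, the element $V'$ is independent of all the other variables.

**Proof of Lemma 5.** We condition on $V$ throughout and may assume that $\ell$ is large. Let $\pi$ be the law of $X$. Choose $\gamma\in(0,1]$ with $q/(2+\gamma)>\kappa+1$, and choose $s\in(2\kappa+2,q)$. Let $0<\eta<\varepsilon/10$ be small enough for the applications of Lemma 2 below. Put
$$u=\ell^{-\eta},\qquad R=\ell^{\gamma\eta/6},\qquad H=\ell^{1-\varepsilon}.$$

*Step 1: blocking.* In $(t,t+\ell]$, place as many intervals $I_1,\dots,I_J$ of length $m=\lfloor\ell^{1-3\eta}\rfloor$ as possible, each preceded by a gap of length $g=\lfloor\ell^{1-6\eta}\rfloor$. Then $J\le C\ell^{3\eta}$, and at most $C\ell^{1-3\eta}$ indices are uncovered. Define
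$$\xi_a(x,y)=\frac1{\sigma\sqrt\ell}\sum_{k\in I_a}x_ky_k,\qquad\bar\xi_a=\xi_aI\{|\xi_a|\le u\},\qquad\Delta=\sum_{a\le J}\bar\xi_a.$$
Lemma 2 gives
$$P(|\xi_a(X,Y)|>z)\le Cm(z\sqrt\ell)^{-s},\qquad z\ge u,\tag{4}$$
and the same bound for the normalized sum over the uncovered indices. For small $\eta$ we have $\ell^{1-s/2}u^{-s}\le\ell^{-\kappa}$, so
$$P\Big(\Big|\frac1{\sigma\sqrt\ell}\sum_{k=t+1}^{t+\ell}X_kY_k-\Delta(X,Y)\Big|>u\Big)\le C\ell^{-\kappa}.\tag{5}$$

*Step 2: typical columns.* Put
$$Q(x,x')=\sum_aE\xi_a(x,Y)\xi_a(x',Y)=\frac1{\sigma^2\ell}\sum_a\sum_{k,l\in I_a}r(k-l)x_kx'_l.$$
Let $\mathcal G$ be the set of $x$ satisfying
$$\sum_{k=t+1}^{t+\ell}|x_k|^{2+\gamma}\le(E|X_1|^{2+\gamma}+1)\ell,\qquad|Q(x,x)-1|\le u,\qquad\sum_aE(\xi_a-\bar\xi_a)^2(x,Y)\le u^2.\tag{6}$$

We claim that $\pi(\mathcal G^c)\le C\ell^{-\kappa}$. For the first condition, use Lemma 2 with exponent $\kappa+1$. For the third, integrate (4) and use Markov's inequality.

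For the second condition, note that $EQ(X,X)=1+O(\ell^{-3\eta})$. Since $r$ decays exponentially, lags above $\log^2\ell$ contribute at most $Ce^{-c\log^2\ell}$ in $L^1$. For each smaller lag $h$, split the centered products $X_kX_{k+h}-r(h)$ according to the residue of $k$ modulo $h+1$. Each class satisfies our mixing bound. Apply Lemma 2 to it with exponent $s/2$ and threshold $\ell^{1-2\eta}$. The total failure probability is at most $C\ell^{1-(1-2\eta)s/2}\log^4\ell\le C\ell^{-\kappa}$. This proves the claim.

We next show that
$$\pi^{\otimes2}\{(x,x')\in\mathcal G^2:|Q(x,x')|>CR^{-3}\}\le2\exp(-c\ell^{1-6\eta}).\tag{7}$$
Let $\tilde x_k=x_kI\{|x_k|\le\ell^\eta\}-EX_1I\{|X_1|\le\ell^\eta\}$, and take Euclidean norms over $(t,t+\ell]$. We have $|Q(x,x')|\le C\|x\|\|x'\|/\ell$. On $\mathcal G$, we have $\|x\|^2\le C\ell$ and $\|x-\tilde x\|^2\le C\ell^{1-\gamma\eta}$. Hence $Q(x,x')=Q(\tilde x,\tilde x')+O(R^{-3})$ on $\mathcal G^2$.

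For fixed $x'$, the variable $\ell Q(\tilde X,\tilde x')$ is a sum of centered mixing variables bounded by $C\ell^{2\eta}$. Lemma 1(iii) with threshold $\ell^{1-\eta}$ gives (7).

*Step 3: the conditional moment generating function.* Let $\Delta^*=\Delta(X,Y)$ if $X\in\mathcal G$. Otherwise let $\Delta^*$ be an independent standard normal variable generated from $U'$. Set
$$\chi(\theta)=E[e^{\theta\Delta^*-\theta^2/2}\mid Y,\omega].$$
For a possible value $o$ of $\omega$, write
$$K_o(x,y)=P(\omega=o\mid X=x,Y=y),\qquad w_o(y)=\int K_o(x,y)\,\pi(dx).$$
Both depend on $y$ only through $y_{\le t}$. Let $f_\theta(x,y)=e^{\theta\Delta(x,y)-\theta^2/2}$ for $x\in\mathcal G$, and $f_\theta(x,y)=1$ otherwise. Bayes' formula gives
$$\chi(\theta)=w_\omega(Y)^{-1}\int K_\omega(x,Y)f_\theta(x,Y)\,\pi(dx).$$

The event $\mathcal E=\{w_\omega(Y)\ge e^{-2H}\}$ has probability at least $1-e^{-H}$. We claim that, for each fixed integer $d\ge1$,
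$$E[|\chi(\theta)|^{2d};\mathcal E]\le C_d,\qquad|\theta|\le R.\tag{8}$$
Let $\theta_l=\theta$ for $l\le d$, and $\theta_l=\bar\theta$ for $d<l\le2d$. The left side of (8) equals
$$\int E\Big[\Lambda(\mathbf x,Y)\prod_{l\le2d}f_{\theta_l}(x^l,Y)\Big]\pi^{\otimes2d}(d\mathbf x),\tag{9}$$
where $\mathbf x=(x^1,\dots,x^{2d})$ and
$$\Lambda(\mathbf x,y)=\sum_{o:\,w_o(y)\ge e^{-2H}}w_o(y)^{1-2d}\prod_lK_o(x^l,y).$$
The function $\Lambda$ depends on $y$ only through $y_{\le t}$. It satisfies $0\le\Lambda\le e^{4dH}$ and $\int\Lambda\,d\pi^{\otimes2d}\le1$.

Fix $\mathbf x$, and replace $\theta_l$ by zero whenever $x^l\notin\mathcal G$. The product in (9) is then
$$e^{-\sum_l\theta_l^2/2}\prod_ae^{D_a},\qquad D_a=\sum_l\theta_l\bar\xi_a(x^l,Y).$$
The product of the suprema of these factors and of $\Lambda$ is at most
$$\exp(4dH+C\ell^{3\eta})=\exp(o(\ell^{1-6\eta})).$$
Consequently, the tuples that contain a pair from the set in (7) contribute $o(1)$ to (9). For the remaining tuples, Lemma 1(ii) shows that the expectation in (9) is, uniformly,
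$$E\Lambda\cdot e^{-\sum_l\theta_l^2/2}\prod_aEe^{D_a}+o(1).\tag{10}$$

Since $|D_a|\le2dRu\to0$, Taylor's formula gives
$$\log Ee^{D_a}=\tfrac12ED_a^2+O(|ED_a|+E|D_a|^3).$$
By (6) and $E\xi_a(x,Y)=0$, we have $\sum_a|ED_a|\le CRu$ and $\sum_aE|D_a|^3\le CR^3u$. By (6), the Cauchy–Schwarz inequality and the restriction on the tuple,
$$\sum_aED_a^2=\sum_{l,l'}\theta_l\theta_{l'}\big(Q(x^l,x^{l'})+O(u)\big)=\sum_l\theta_l^2+O(R^{-1}).$$
Since $R^3u\le1$, the modulus of (10) is at most $C\,E\Lambda+o(1)$. Integrating over $\mathbf x$ proves (8).

*Step 4: the coupling.* By Cauchy's formula, $\sup_{|\theta|\le R/2}|\chi|$ is at most twice the average of $|\chi|$ over the circle $|\theta|=R$. By (8), this supremum is at most $\sqrt R$ outside an event of probability at most $C_dR^{-d}+e^{-H}$. For large $d$, this probability is at most $C\ell^{-\kappa}$.

Since $\chi(0)=1$, the Schwarz lemma then gives $|\chi(\theta)-1|\le4|\theta|/\sqrt R$. In particular, $|\chi|\le2$ on $|\theta|\le\sqrt R/4$.

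Let $F$ be the conditional distribution function of $\Delta^*$ given $(Y,\omega)$. By Bayes' formula, it depends on $Y$ only through $Y_{\le t+\ell}$. Take a further independent uniform variable $U''$ generated from $U'$, and set
$$G=\Phi^{-1}\big((1-U'')F(\Delta^*-)+U''F(\Delta^*)\big).$$
Given $(Y,\omega)$, the variable $G$ is standard normal, and $\Delta^*=F^{-1}(\Phi(G))$. Lemma 3 gives $|\Delta^*-G|\le CR^{-1/2}$ outside an event of probability at most $C\ell^{-\kappa}$. Together with (5) and the bound on $\pi(\mathcal G^c)$, this proves (3) with $\delta_0=\gamma\eta/13$. □

**Proof of Theorem 3(i).** *Step 1: parameters and codes.* If $\nu>0$, choose $0<\vartheta<\tau\nu^2/2$ with $\tau-\vartheta<1$. If $\nu=0$, then $\tau<1$, and we put $\vartheta=0$. Choose $\tau'>\tau$, $\varepsilon\in(0,1/5)$ and $\kappa$ with
$$\tau'-\vartheta<1-5\varepsilon,\qquad2\tau'<\kappa<q/2-1.$$
Let $\delta_0$ be given by Lemma 5. After these choices, take a large integer $\beta$, and then a large integer $b_0$. Put
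$$t_b=b^\beta,\qquad\ell_b=t_{b+1}-t_b\asymp t_b^{1-1/\beta},\qquad b(j)=\min\{b\ge b_0:t_b^{\tau'}\ge j\}.$$

Fix $j$ and a real sequence $(G_b)_{b\ge b(j)}$. Obtain $g_b$ by clipping $G_b$ to $[-b,b]$ and rounding toward zero to a multiple of $b^{-\beta}$. Let
$$T_b=\sum_{b(j)\le d<b}\sqrt{\ell_d}\,g_d.$$
If each $G_b$ is standard normal, then $g_b$ is symmetric and $|g_b|\le|G_b|$. If in addition the $g_b$ are independent, it follows that
$$P(|T_b|>x\sqrt{t_b})\le2e^{-x^2/2}.\tag{11}$$

For $\nu>0$, call $b$ *high* if $|T_b|>\sqrt{2\vartheta t_b\log t_b}$. Let $b^*$ be the supremum of the high indices, or $b(j)$ if there are none. For $\nu=0$, let $b^*=\infty$. The *code* of the sequence is
$$\zeta=(g_b)_{b(j)\le b<b^*}.$$

We will construct standard normal variables $G_{ijb}$, for $i<j$ and $b\ge b(j)$, with two properties:

(a) for each pair $(i,j)$, the rounded variables $g_{ijb}$ are independent;

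(b) the codes $\zeta_{ij}$ are independent.

Each triple $(i,j,b)$ receives its own uniform variable. Let $\mathcal F_j$ be generated by the first $j$ columns and by the uniforms whose second index is at most $j$. The variables $G_{ijb}$ will be $\mathcal F_j$-measurable.

*Step 2: construction for $\nu>0$.* Fix $j$ and write $t=t_{b(j)}$. Treat $i=1,\dots,j-1$ in turn. For each $i$, treat all $b\ge b(j)$ in increasing order. The *record* at stage $(i,b)$ consists of
$$\zeta_{1j},\dots,\zeta_{i-1,j}\quad\text{and}\quad(g_{ijd})_{d<b}.$$
Thus only the code is remembered from a completed pair.

Call a list of codes *admissible* if at most $t^{1-3\varepsilon}$ of them are nonempty and each has $b^*\le t^\varepsilon$. Let $\omega$ be the record if its list is admissible, and a special symbol otherwise. For large $\beta$ and $b_0$, the logarithm of the number of possible values of $\omega$ is at most
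$$Ct^{1-2\varepsilon}\log t+Cb\log b\le\ell_b^{1-\varepsilon}.$$

Apply Lemma 5 on $(t_b,t_{b+1}]$ with $X=X^{(j)}$, $Y=X^{(i)}$ and $V=(X^{(1)},\dots,X^{(i-1)})$. Let $U$ collect the uniforms already used for this $j$. By induction, the record depends on $Y$ only through $Y_{\le t_b}$, as the lemma requires. If the list is admissible, let $G_{ijb}$ be the resulting normal variable. Otherwise use a fresh independent normal variable.

In both cases, $G_{ijb}$ is standard normal conditionally on $\mathcal F_{j-1}$ and the record. Hence $(g_{ijb})_b$ has independent coordinates and is independent of $(\mathcal F_{j-1},\zeta_{1j},\dots,\zeta_{i-1,j})$. This proves (a) and (b).

Call $j$ *exceptional* if its full list of codes is inadmissible. By (11), the probability that a given pair has a high index $b\ge A$ is at most $CA^{1-\beta\vartheta}$. For large $\beta$, the number of nonempty codes is therefore binomial with mean at most
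$$Ct^{\tau'+1/\beta-\vartheta}\le Ct^{1-4\varepsilon}.$$
Also, some code has $b^*>t^\varepsilon$ with probability at most $Cjt^{\varepsilon(1-\beta\vartheta)}\le Cj^{-2}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely only finitely many $j$ are exceptional.

*Step 3: construction for $\nu=0$.* For fixed $j$, treat the pairs $(b,i)$ in lexicographic order. Let $\omega$ consist of all rounded variables already constructed for this $j$. The logarithm of the number of its values is at most $Cjb\log b\le\ell_b^{1-\varepsilon}$.

Apply Lemma 5 with $X=X^{(j)}$, $Y=X^{(i)}$ and $U$ as before. Now let $V$ consist of the columns $i'<i$ up to time $t_{b+1}$ and the columns $i<i'<j$ up to time $t_b$. By induction, $\omega$ has the required form, and $G_{ijb}$ is independent of $(\mathcal F_{j-1},\omega)$. So all the $g_{ijb}$ are independent, and (a) and (b) hold. In this case no $j$ is exceptional.

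*Step 4: the Brownian motions.* The code of a Brownian motion, for a given $j$, is the code of its normalized increments $(B(t_{b+1})-B(t_b))/\sqrt{\ell_b}$. By (a), it has the same law as $\zeta_{ij}$. Using new independent randomness for each pair, draw $B_{ij}$ from Wiener measure conditioned on having code $\zeta_{ij}$. By (b), the $B_{ij}$ are independent standard Brownian motions. Let $T'_{ijb}$ be the rounded sums attached to $B_{ij}$.

*Step 5: the errors.* Let $S_{ij}(n)=\sum_{k\le n}X_{k,i}X_{k,j}$. At most $t_b^{2\tau'}$ pairs have $b(j)\le b$, and for large $\beta$,
$$\sum_bt_b^{2\tau'}(\ell_b^{-\kappa}+e^{-b^2/2})<\infty.$$
Thus almost surely the event in (3) occurs, or clipping is needed, for only finitely many triples. The other coupling and rounding errors up to block $b$ add to $O(b\,t_b^{1/2-\delta_0})=O(t_b^{1/2-\delta_0/2})$.

Two pieces of each path are not covered by complete blocks. The first ends at time $t_{b(j)}$, which is at most $Cn^{\tau/\tau'}$ when $j\le p_n$. The second is the final incomplete block. Choose $s\in(4\tau+2,q)$ and a small $\delta>0$. Apply Lemma 2 to the first piece along dyadic $N$ with threshold $N^{1/2-\delta}$, and to the second with threshold $t_b^{1/2-\delta}$. After a union bound over pairs, the failure probabilities sum to at most
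$$C\sum_{N\text{ dyadic}}N^{2\tau+1-s(1/2-\delta)}+C\sum_b\ell_b\,t_b^{2\tau-s(1/2-\delta)}<\infty.$$
The same bounds apply to the Brownian motions. Hence, almost surely,
$$|S_{ij}(n)-\sigma T_{ijb}|+|B_{ij}(n)-T'_{ijb}|=O(n^{1/2-\delta}),\qquad t_b\le n<t_{b+1},\tag{12}$$
uniformly over $i<j\le p_n$ with $j$ not exceptional.

For the finitely many remaining pairs, $S_{ij}(n)$ and $B_{ij}(n)$ are $O(\sqrt{n\log\log n})$. This is the law of the iterated logarithm, which holds for centered stationary exponentially mixing sequences with a moment of order above two [24]. With (11) and (12), we obtain $\max_{i<j\le p_n}|S_{ij}(n)|=O(\sqrt{n\log n})$ a.s.

Next apply Lemma 2 along dyadic $n$ to $X_{k,i}$, with exponent $4\tau+2$ and threshold $n^{2/3}$. Apply it also to $X_{k,i}^2-1$, with exponent $2\tau+1$ and threshold $n^{1-2\delta}$. Almost surely, uniformly in $i\le p_n$, the sample means are $O(n^{-1/3})$ and the sample variances are $1+O(n^{-2\delta})$. Therefore
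$$Z_{ij}(n)=\frac{S_{ij}(n)}{\sigma\sqrt n}+O(n^{-\delta})\quad\text{uniformly in }i<j\le p_n.\tag{13}$$

If $\nu=0$, then $T_{ijb}=T'_{ijb}$ always. Let $\nu>0$, let $n$ be large, and suppose that $|Z_{ij}(n)|$ or $|\bar B_{ij}(n)|$ is at least $\nu\sqrt{\log p_n}$. Then $j$ is not exceptional. Since $\tau\nu^2>2\vartheta$, (12) and (13) show that $b$ is high for one of the two sequences. They have the same code, so again $T_{ijb}=T'_{ijb}$. In both cases, (12) and (13) give the assertion after decreasing $\delta$. □

**Proof of Theorem 3(ii).** We use a spectral obstruction, in the spirit of the robust test in [16]. Write $p=p_n$. Let $A$ be the symmetric matrix with zero diagonal and
$$A_{ij}=\mathrm{sign}(\bar B_{ij}(n))\,I\{|\bar B_{ij}(n)|\ge\nu\sqrt{\log p}\},\qquad i<j.$$
The expected number of nonzero entries in a row is $D=n^{\tau(1-\nu^2/2)+o(1)}\ge n^{1+c}$.

The matrix Bernstein inequality [25] gives $P(\|A\|\ge x)\le2p\exp(-x^2/(2D+2x/3))$. Combine this with Chernoff's bound and the Borel–Cantelli lemma. Almost surely, for large $n$, we have $\|A\|\le C\sqrt{D\log p}$, and $A$ has at least $pD/2$ nonzero entries.

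The sample correlation matrix is positive semidefinite with trace at most $p$. Hence $\sum_{i,j}A_{ij}\rho_{ij}(n)\le p\|A\|$. Some pair with $A_{ij}\ne0$ therefore satisfies
$$A_{ij}Z_{ij}(n)\le C\sqrt{n\log p/D}=o(1),$$
while $A_{ij}\bar B_{ij}(n)\ge\nu\sqrt{\log p}$. □

**Proof of Corollary 1.** Take $\nu=3/2$ in Theorem 3(i). By independence, $P(M_n\le\nu\sqrt{\log p_n})\le e^{-n^c}$ for large $n$. So $M_n>\nu\sqrt{\log p_n}$ eventually, almost surely. Applying the theorem to a pair attaining $M_n$ gives $Z_n^*\ge M_n-n^{-\delta}$. If $Z_n^*>M_n$, apply it to a pair attaining $Z_n^*$. □

**Proof of Theorem 4(i).** Since $Z_n^*\to\infty$ a.s., the case of bounded $u_n$ is trivial. Suppose that $u_n\to\infty$, and for now that $u_n\le3\sqrt{\log p_n}$. By monotonicity, (1) converges if and only if $\sum_ma_m<\infty$, where
$$a_m=p_{2^m}^2\,u_{2^m}\,\varphi(u_{2^m}).$$

By Lemma 4(i), the probability that $M_n>u_{2^m}-1/m$ for some $n\in[2^m,2^{m+1}]$ is at most $Ca_m$. The Borel–Cantelli lemma and Corollary 1 prove the convergent case.

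For the divergent case, choose $K$ such that $p_{2^{m-K}}\le p_{2^{m-1}}/2$ for large $m$. Let $E_m$ be the event that $|\bar B_{ij}(n)|>u_{2^m}+1/m$ for some $n\in[2^{m-1},2^m]$ and some $i<j$ with $p_{2^{m-K}}<j\le p_{2^{m-1}}$. Lemma 4(i) gives $P(E_m)\ge c\min(1,a_m)$. Within a residue class modulo $K$, these events use disjoint sets of pairs and are independent. So infinitely many of them occur almost surely, and Corollary 1 applies.

Finally, the convergent case shows that $Z_n^*\le3\sqrt{\log p_n}$ eventually. Thus replacing a general $u_n$ by $\min(u_n,3\sqrt{\log p_n})$ changes neither the probability in question nor the convergence of (1). □

**Proof of Theorem 4(ii).** *Step 1: reductions.* Write $l_n=\log\log n$. If (2) converges, then monotonicity gives $\lambda_n\to\infty$ and $\lambda_n^2e^{-\lambda_n}\log^2n\le C$. Hence $\lambda_n\ge2l_n$ eventually. Replacing $\lambda_n$ by $\min(\lambda_n,3l_n)$ preserves convergence and enlarges the event.

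If (2) diverges, replace $\lambda_n$ by $\max(\lambda_n,l_n)$. This shrinks the event, and by the preceding observation it preserves divergence. Then take the minimum with $3l_n$. Divergence persists, and the event changes only by a null set, by the convergent case applied to $3l_n$.

We may therefore assume that $\lambda_n\asymp l_n$. Then $u_n^2\sim4\tau\log n$, and a shift of $u_n$ by $O(n^{-\delta})$ changes $\lambda_n$ by $o(1)$. The convergence of (2) is unaffected when $\lambda_n$ is replaced by $\lambda_n\pm1$. By Corollary 1, it suffices to prove the test for $M_n$.

Put $N_n=p_n(p_n-1)/2$, $\mu_m=\lambda_{2^m}$ and $h_m=1/(m\mu_m^2)$. The series (2) converges if and only if $\sum_mh_m^{-1}e^{-\mu_m}$ does.

*Step 2: convergence.* Partition the integers of $[2^m,2^{m+1}]$ into $O(h_m^{-1})$ intervals $[n_1,n_2]$ with
$$\log(n_2/n_1)\le h_m,\qquad\log(N_{n_2}/N_{n_1})\le1/\mu_m.$$
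This is possible because $\log N_n$ is nondecreasing and grows by $O(1)$ on the block.

For one such interval, define $v$ by $2N_{n_2}\Psi(v)=\mu_m$. Then $u_n\le v$ on the interval, and $v\sqrt{h_m}\le C/\mu_m$. If $M_n\le u_n$ somewhere in the interval, then none of the first $N_{n_1}$ processes $|\bar B_{ij}|$ stays above $v$ throughout it. By Lemma 4(ii), this has probability at most
$$\exp\big(-\mu_me^{-1/\mu_m}(1-C/\mu_m)\big)\le Ce^{-\mu_m}.$$
Summing over the intervals and over $m$ proves the convergent case.

*Step 3: divergence.* Restrict $m$ to large values in a parity class along which the series diverges. In $(2^{m-1},2^m]$, choose a grid of order $h_m^{-1}$ integers whose consecutive logarithms differ by between $h_m$ and $2h_m$. For a grid point $n$ in this block, define $v_n$ by $2N_n\Psi(v_n)=\mu_m$, and let $A_n=\{M_n\le v_n\}$. Then $v_n\le u_n$ and $P(A_n)\sim e^{-\mu_m}$. So the sum of $P(A_n)$ over the grid diverges.

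Let $n<n'$ be grid points in blocks $m\le m'$. Independence of the Brownian motions gives
$$P(A_n\cap A_{n'})\le\exp\big(-\mu_m-\mu_{m'}+N_n\psi(v_n\wedge v_{n'},\log(n'/n))\big).\tag{14}$$
If $m<m'$, then $n'\ge2n$. The first bound of Lemma 4(iii) shows that the last term in the exponent is bounded. So (14) is at most $CP(A_n)P(A_{n'})$.

If $m=m'$ and the points are $k$ grid steps apart, then $v_{n'}\ge v_n$. Writing $\mu=\mu_m$, the second bound of Lemma 4(iii) gives
$$P(A_n\cap A_{n'})\le e^{-\mu}\exp\big(-\mu(1-e^{-c\sqrt k/\mu})\big).$$
The last factor is at most $e^{-c\sqrt k}$ for $k\le\mu^2$, and at most $e^{-c\mu}$ for $\mu^2<k\le\mu^4$. These two ranges together contribute at most $CP(A_n)$. For $k>\mu^4$, the bound is at most $CP(A_n)P(A_{n'})$.

Let $\Sigma$ be the sum of $P(A_n)$ over an initial segment of the grid. We have shown that the corresponding double sum of $P(A_n\cap A_{n'})$ is at most $C(\Sigma+\Sigma^2)$. The Kochen–Stone lemma [26] gives $P(M_n\le u_n\ i.o.)>0$.

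By the law of the iterated logarithm, deleting finitely many $B_{ij}$ changes this event only by a null set. Kolmogorov's zero–one law shows that it has probability one. □

**Proof of Corollary 2.** For $u_n^2=4\log p_n+a\log\log n$ with $a>0$, the terms of (1) have order $n^{-1}(\log n)^{(1-a)/2}$. So (1) converges exactly when $a>3$. This gives the upper limit.

For $\lambda_n=a\log\log n$, the series (2) converges exactly when $a>2$. The corresponding boundary satisfies
$$u_n^2-4\log p_n+\log\log p_n=-2\log\log\log n-\log(8\pi a^2)+o(1).$$
Letting $a$ tend to 2 from both sides gives the lower limit. □

## 5. Examples

By Corollary 2, a test that compares $W_n$ with a fixed constant after every new observation eventually rejects a true hypothesis of independence. The first example gives a boundary with the correct asymptotic size over an infinite horizon, when $\sigma$ is known.

**Example 1** (Sequential testing). *Suppose that Assumptions 1 and 2 hold and that $p_n/n^\tau$ converges. Then, as $m\to\infty$,*
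$$P\Big(\sup_{n\ge m}\Big\{\frac{nL_n^2}{\sigma^2}-4\log p_n-\log\log p_n-4\log\Big(1+\log\frac nm\Big)\Big\}\le y\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt{2\pi}}\Big).$$

By Corollary 1, it suffices to treat $M_n$. Let $u_n$ be the corresponding boundary, and put $t=\log(n/m)$. Uniformly for bounded $t$,
$$N_nu_n\varphi(u_n)\to\frac{e^{-y/2}}{\sqrt{2\pi}\,(1+t)^2},$$
and the left side is at most $C(1+t)^{-2}$ for all $t$. By Lemma 4(i), crossings with $t>T$ have probability $O(1/T)$.

Divide $[0,T]$ into short intervals, and on each bound $u_n$ and $p_n$ above and below by constants. The asymptotic formula in Lemma 4(i) is additive in the length of the interval. Applied at the lowest level, it shows that a given pair crosses in two different intervals with probability $o(p_m^{-2})$. Refining the division, the expected number of crossing pairs tends to $(2\pi)^{-1/2}e^{-y/2}\int_0^T(1+t)^{-2}dt$. The pairs are independent and each crosses with vanishing probability, so their number is asymptotically Poisson. Letting $T\to\infty$ proves the claim.

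**Example 2** (Correlation networks). Under Assumptions 1 and 2, join $i$ and $j$ when $|Z_{ij}(n)|>u_n$. Suppose that $\nu\sqrt{\log p_n}\le u_n\le3\sqrt{\log p_n}$, with $\nu$ as in Theorem 3(i). Almost surely, for all large $n$, this graph lies between the graphs defined by $|\bar B_{ij}(n)|>u_n\pm n^{-\delta}$. These are Erdős–Rényi graphs with edge probabilities $2\Psi(u_n)(1+O(n^{-\delta/2}))$.

Since some $\nu<\sqrt2$ is always allowed, this covers the connectivity threshold. If $2\Psi(u_n)=(\log p_n+x)/p_n$, the theorem of Erdős and Rényi [27] shows that the network is connected with probability tending to $\exp(-e^{-x})$.

**Example 3** (The moment exponent). Let the entries be i.i.d. and symmetric, with $P(|X_{1,1}|>x)\sim cx^{-s}$ and $2<s<4\tau+2$. Choose $\eta\in(0,1/4)$ with $s(1/2+2\eta)<2\tau+1$, and put $y=n^{1/4+\eta}$. Mark the entries whose modulus lies in $[y,2y]$.

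A given row has two marks with probability at least $c\min(1,p_n^2y^{-2s})$, which is much larger than $1/n$. So, with probability tending to one, some row has two marks, and every column has at most $Cny^{-s}+\log^2n$ marks. Select two columns marked in a common row, using only the positions of the marks.

Their sums of squares are $O_P(n)$, and their sums are $O_P(\sqrt n)$. By symmetry, their inner product has modulus at least $y^2$ with conditional probability at least $1/2$. Hence $\liminf_nP(\sqrt nL_n>n^\eta)\ge1/2$. Even the first-order logarithmic law fails, although all moments of order below $s$ are finite.
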